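\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Sup}{\mathsf{Sup}}
\newcommand{\DSum}{\mathsf{DSum}}
\newcommand{\LimInf}{\mathsf{LimInf}}
\newcommand{\LimSup}{\mathsf{LimSup}}
\newcommand{\LimInfAvg}{\mathsf{LimInfAvg}}
\newcommand{\LimSupAvg}{\mathsf{LimSupAvg}}
\newcommand{\PTime}{\textsc{PTime}}
\newcommand{\PSpace}{\textsc{PSpace}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
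\newcommand{\ExpSpace}{\textsc{ExpSpace}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\up}[1]{#1^{\uparrow}}
\newcommand{\trans}[3]{#1\xrightarrow{#2}#3}

\title{Safety and Liveness of Quantitative Automata:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantitative automaton is safe if every false lower bound on the value of a word is refuted by a finite prefix. It is live if no finite prefix rules out its top value.
Boker, Henzinger, Mazzocchi, and Sara\c{c} showed how to decide both notions, construct the safety closure, and decompose an automaton into a safe and a live part, for nondeterministic automata with the value functions $\Inf$, $\Sup$, $\LimInf$, $\LimSup$, $\LimInfAvg$, $\LimSupAvg$, and $\DSum$.

We give a short proof of this theorem.
Its hardest case, the safety of limit-average automata, becomes one application of K\"onig's lemma to a recurring set of reachable states.
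The argument needs no reweighting, no determinized closure automaton, and no reduction to distance or co-B\"uchi automata.
It also lowers the bound for that case from \ExpSpace{} to \PSpace, which is tight.
We recover all their other complexity bounds except one, which we show to be false: for nondeterministic $\LimInf$-, $\LimSup$-, and limit-average automata, the live part cannot always have polynomial size.
For these classes we construct it in exponential time.
\end{abstract}

\section{Introduction}

\paragraph*{Safety and liveness.}
A set of infinite words is safe if every word outside it is excluded by one of its prefixes, and live if no prefix excludes anything.
Every set is the intersection of a safe set and a live set~\cite{AS85}.
Henzinger, Mazzocchi, and Sara\c{c}~\cite{HMS23} carried this picture over to functions from infinite words to a complete lattice.
After each prefix, one records the supremum of the values that are still possible.
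The limit of these suprema along a word is the \emph{safety closure}, and both notions are statements about where a function meets its closure.

\paragraph*{Safety and liveness in automata.}
Boker, Henzinger, Mazzocchi, and Sara\c{c}~\cite{BHMS23,BHMS25} made the theory effective for the quantitative automata of~\cite{CDH10}.
The main obstacle is the limit-average case.
Equivalence of limit-average automata is undecidable~\cite{DDGRT10}, so no general procedure can compare an automaton with its closure.
They overcome this through the problem of whether an automaton expresses a constant function.

\paragraph*{Contributions and overview.}
We prove their main theorem on automata in the following form (see also Table~\ref{tbl}).
We call $\LimInf$, $\LimSup$, $\LimInfAvg$, and $\LimSupAvg$ the \emph{limit} value functions.

\begin{thm}\label{thm:main}
Let $\Val$ be $\Inf$, $\Sup$, $\DSum$, or a limit value function, and let $\A$ be a nondeterministic $\Val$-automaton.
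\begin{enumerate}
\item An automaton $\B$ for the safety closure of $\A$ can be constructed in \PTime, and it is deterministic if $\A$ is.
It is an $\Inf$-automaton if $\Val=\Sup$, and a $\Val$-automaton otherwise.
\item For $\Inf$ and $\DSum$, the automaton $\A$ is always safe.
For the other five value functions, deciding safety is \PSpace-complete.
\item Deciding whether $\A$ is live, and deciding whether it is constant, are \PSpace-complete.
\item One can construct a live $\Val$-automaton $\C$ with $\A=\min(\B,\C)$.
This takes polynomial time if $\Val\in\{\Inf,\Sup,\DSum\}$ or $\A$ is deterministic, and exponential time otherwise.
If $\A$ is deterministic and $\Val$ is not a limit average, then $\C$ is deterministic.
\end{enumerate}
\end{thm}

We decide safety directly, and then obtain the constant-function check for free, because a property is constant iff it is safe and live.
This reverses the order of the earlier proofs.
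The key is Lemma~\ref{lem:loop}: a limit-average automaton is unsafe iff some word leads a reachable set $S$ of states back to $S$, while every path from $S$ on that word has an average weight below the best value available from $S$.
The remaining parts are treated uniformly.
One reduction gives all hardness results (Section~\ref{sec:hard}), and one NFA decides liveness for all value functions (Section~\ref{sec:live}).

Theorem~\ref{thm:main} differs from the results stated in~\cite{BHMS25} in two places.
First, limit-average safety is only placed in \ExpSpace{} there, and its exact complexity is left open.
Second, \cite[Thm.~9.5]{BHMS25} claims a \PTime{} decomposition for nondeterministic automata with a limit value function.
We do not prove that bound: Theorem~\ref{thm:lower} refutes it.
We use no result of~\cite{HMS23,BHMS23,BHMS25} without proof, and we do not revisit their work on topology and the safety-progress hierarchy.

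\begin{table}[t]\centering\footnotesize
\renewcommand*{\arraystretch}{1.25}
\begin{tabular}{lcccl}
\toprule
 & $\Inf$, $\DSum$ & $\Sup$ & limit value functions & \\
\midrule
Safety closure & trivial & \PTime & \PTime & Thm.~\ref{thm:closure}, Cor.~\ref{cor:safe}\\
Safety check & trivial & \multicolumn{2}{c}{\PSpace-complete} & Thms.~\ref{thm:basic}, \ref{thm:avg}\\
Liveness check & \multicolumn{3}{c}{\PSpace-complete} & Thm.~\ref{thm:live}\\
Constant-function check & \multicolumn{3}{c}{\PSpace-complete} & Cor.~\ref{cor:const}\\
Decomposition & trivial & \PTime & \ExpTime; not polynomial & Thms.~\ref{thm:dec}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{The results for nondeterministic automata.}\label{tbl}
\end{table}

\paragraph*{Related work.}
The simplest earlier treatment of limit averages that we know is due to Chalupa, Henzinger, Mazzocchi, and Sara\c{c}~\cite[Sec.~3]{CHMS24}.
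They replace the distance automata of~\cite{BHMS23} by co-B\"uchi automata.
Their constant-function check reweights the automaton by Johnson's algorithm, reduces to co-B\"uchi universality, and pumps an ultimately periodic counterexample.
To check safety, one must in addition determinize the closure and subtract it from the automaton in a product, which costs an exponential~\cite{BHMS25,CHMS25}.
Section~\ref{sec:avg} replaces this whole chain.
On finite words, a related constant check for max-plus automata is due to Lombardy and Mairesse~\cite{LM06}.

Several ingredients are borrowed.
The observations of Sections~\ref{sec:prop} and~\ref{sec:aut} are essentially in~\cite{HMS23,BHMS25}.
So are the closure automaton, the safety check for $\Sup$, $\LimInf$, and $\LimSup$, and, up to a small change, the deterministic decomposition.
Our liveness test is their constant-function test for $\DSum$, applied to every value function.
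The use of K\"onig's lemma on sets of reachable states is familiar from the breakpoint construction~\cite{MH84}.
Tracking one number per state and discarding hopeless entries is familiar from energy games with imperfect information~\cite{DDGRT10} and from discounted-sum determinization~\cite{BH14}.
The hardness proof adapts the reduction of~\cite{MS72}, and the size bound is a fooling-set argument~\cite{GS96}.

\section{Quantitative Properties}\label{sec:prop}

Let $\Sigma$ be a finite alphabet, and write $u\prec w$ if $u$ is a finite prefix of $w\in\Sigma^\omega$.
A \emph{property} is a function $\varPhi$ from $\Sigma^\omega$ to a complete lattice, in which $\min$ denotes the meet.
Define
\[
\up\varPhi(u)=\sup_{w\in\Sigma^\omega}\varPhi(uw),\qquad
\top=\up\varPhi(\varepsilon),\qquad
\cl\varPhi(w)=\inf_{u\prec w}\up\varPhi(u).
\]
We call $\top$ the \emph{top value} and $\cl\varPhi$ the \emph{safety closure} of $\varPhi$.
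Clearly $\varPhi\le\cl\varPhi\le\top$, and $\up\varPhi(u)$ can only decrease as $u$ is extended.

Following~\cite{BHMS25}, $\varPhi$ is \emph{safe} if, whenever $\varPhi(w)\not\ge v$, some $u\prec w$ has $\up\varPhi(u)\not\ge v$.
It is \emph{live} if, whenever $\varPhi(w)<\top$, there is a $v$ with $\varPhi(w)\not\ge v$ and $\up\varPhi(u)\ge v$ for all $u\prec w$.
Call a word $w$ \emph{exact} if $\varPhi(w)=\cl\varPhi(w)$.
Since ``$\up\varPhi(u)\ge v$ for all $u\prec w$'' means $\cl\varPhi(w)\ge v$, the definitions say:
\begin{center}
$\varPhi$ is safe iff every word is exact;\qquad $\varPhi$ is live iff every exact word has value $\top$.
\end{center}
In particular, \emph{$\varPhi$ is constant iff it is safe and live}.
The closure is safe, because $\up{(\cl\varPhi)}\le\up\varPhi$ gives $\cl\cl\varPhi\le\cl\varPhi$.

Liveness takes a simpler form when the suprema are attained.

\begin{lem}\label{lem:attained}
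If $\varPhi(uw)=\up\varPhi(u)$, then $uw$ is exact.
If every $u$ has such a $w$, then $\varPhi$ is live iff $\up\varPhi(u)=\top$ for all $u$.
\end{lem}
\begin{proof}
The first claim follows from $\varPhi(uw)\le\cl\varPhi(uw)\le\up\varPhi(u)$.
Hence liveness forces $\up\varPhi(u)=\top$.
Conversely, if $\up\varPhi$ is constantly $\top$, then so is $\cl\varPhi$.
\end{proof}

Decompositions arise by raising exact words to the top value.
A set of infinite words is \emph{dense} if every finite word has an extension in it.

\begin{lem}\label{lem:raise}
Let $D$ be a set of exact words, and let $\varPhi_D$ equal $\top$ on $D$ and $\varPhi$ elsewhere.
Then $\varPhi=\min(\cl\varPhi,\varPhi_D)$.
Moreover, $\varPhi_D$ is live if $D$ is dense or contains all exact words.
\end{lem}
\begin{proof}
The minimum is $\cl\varPhi=\varPhi$ on $D$, and $\varPhi$ elsewhere.
The top value of $\varPhi_D$ is $\top$.
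Let $\varPhi_D(w)<\top$, so that $w\notin D$.
If $D$ is dense, then $\cl\varPhi_D(w)=\top>\varPhi_D(w)$.
If $D$ contains all exact words, then $\cl\varPhi_D(w)\ge\cl\varPhi(w)>\varPhi(w)=\varPhi_D(w)$.
\end{proof}

Taking all exact words for $D$ gives the safety-liveness decomposition of an arbitrary property, with the construction of~\cite{HMS23}.

\section{Quantitative Automata}\label{sec:aut}

An \emph{automaton} $\A$ has finitely many states, an initial state $\iota$, and finitely many transitions $\trans{q}{\sigma:x}{q'}$, where $\sigma$ is a letter and $x$ is a rational weight written in binary.
Every state has at least one transition on each letter, and exactly one if $\A$ is \emph{deterministic}.
A \emph{run} is a path from $\iota$.
The value of an infinite path with weights $x_0x_1\ldots$ is given by a value function:
\begin{itemize}
\item $\Inf$, $\Sup$, $\LimInf$, and $\LimSup$ take the $\inf$, $\sup$, $\liminf$, and $\limsup$ of the $x_i$;
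\item $\LimInfAvg$ and $\LimSupAvg$ take the $\liminf$ and $\limsup$ of $\frac1k\sum_{i<k}x_i$;
\item $\DSum$ takes $\sum_i\lambda^ix_i$, for a rational $\lambda\in(0,1)$.
\end{itemize}
The automaton expresses the property $\A(w)=\sup\{\text{value of }\rho\mid\rho\text{ is a run on }w\}$.
Limit value functions ignore finite prefixes, and they all agree on eventually constant sequences.

We write $n$ for the number of states and $W$ for the difference between the largest and the smallest weight.
Let $\delta(S,u)$ be the set of states reached from $S$ by reading $u$, and let $R(u)=\delta(\{\iota\},u)$.

\paragraph*{Normalization.}
Given an $\Inf$- or $\Sup$-automaton, store the least, respectively greatest, weight seen so far in the state, and use it as the weight of the transition.
This takes polynomial time and preserves both the property and determinism.
The weights along every path become monotone, so the automaton can also be read as a $\LimInf$-automaton.
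We always do this.
Thus every automaton is a \emph{limit automaton}, meaning one with a limit value function, or a $\DSum$-automaton.

\paragraph*{Classical tools.}
We use K\"onig's lemma, Savitch's theorem~\cite{Sav70}, and the facts that NFA universality~\cite{MS72} and inclusion of nondeterministic B\"uchi automata~\cite{SVW87} are in \PSpace.
We also use the standard solution of the emptiness problem, which for averages is the computation of a maximum cycle mean~\cite{Kar78}.

\begin{prop}[{\cite[Thm.~3 and its proof]{CDH10}}]\label{prop:top}
In a limit automaton or $\DSum$-automaton, let $t(q)$ be the supremum of the values of the infinite paths from $q$.
Then $t(q)$ is rational and is attained by a lasso path, and both $t(q)$ and such a lasso can be computed in \PTime.
\end{prop}

For a finite run $\pi$ with weights $x_0\ldots x_{k-1}$ that ends in $q$, the best value of an infinite run extending $\pi$ is
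\[
t(\pi)=t(q)\ \text{ in a limit automaton},\qquad
t(\pi)=\sum_{i<k}\lambda^ix_i+\lambda^kt(q)\ \text{ for }\DSum.
\]
Hence $\up\A(u)$ is the maximum of $t(\pi)$ over the finitely many runs $\pi$ on $u$.
It is attained by an infinite run, so Lemma~\ref{lem:attained} applies to every automaton.
In a limit automaton, $t$ never increases along a transition, and with $t(S)=\max_{q\in S}t(q)$ we have
\begin{equation}\label{eq:up}
\up\A(u)=t(R(u)).
\end{equation}

\section{A Common Lower Bound}\label{sec:hard}

A single reduction serves all three decision problems.

\begin{lem}\label{lem:hard}
Liveness and constancy are \PSpace-hard for all seven value functions.
Safety is \PSpace-hard for all but $\Inf$ and $\DSum$.
\end{lem}
\begin{proof}
Fix a deterministic polynomial-space Turing machine $M$ that always halts and decides a \PSpace-complete language.
Write its computation on a given input as an infinite word $c=c_0c_1\ldots$, with $\ell$ letters per configuration including a leading separator, and with the halting configuration repeated forever.
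The word $c$ is determined by its first $\ell+1$ letters and by a fixed rule $c_{i+\ell}=f(c_{i-1}c_ic_{i+1})$ for $i\ge1$.
By guessing a violation of these constraints, an automaton of polynomial size can reach a sink $g$ on exactly those finite words that are not prefixes of $c$.
A run that guesses wrongly idles forever.

Add a second sink $b$, and redirect the transitions of the non-sink states as follows.
A letter containing the accepting state of $M$ leads to $g$.
A letter containing the rejecting state leads to $b$, unless the transition already enters $g$.

If $M$ accepts, every infinite word has a run into $g$.
Indeed, $c$ contains an accepting letter and no rejecting one, and any other word has a run that detects its first difference from $c$.
If $M$ rejects, some words still have a run into $g$, but all runs on some prefix $u$ of $c$ end in $b$.

For $\Inf$ and $\DSum$, put weight $0$ on the loops at $b$ and $1$ elsewhere.
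For the other value functions, put weight $1$ on the loops at $g$ and $0$ elsewhere.
In both cases the runs into $g$ have value $\top$.
So $\A$ is constant, hence live, if $M$ accepts.
If $M$ rejects, then $\up\A(u)<\top$, so $\A$ is neither live nor constant.

For safety, take the second weighting and add a fresh letter that leads from every state to $g$.
If $M$ accepts, $\A$ is still constant.
If $M$ rejects, then $\A(c)=0$ and $\cl\A(c)=1$.
\end{proof}

\section{Safety of Quantitative Automata}\label{sec:safe}

\subsection{The Safety Closure}

The closure is obtained by changing weights only.

\begin{thm}\label{thm:closure}
Given a limit automaton $\A$, let $\B$ be its copy in which each transition into a state $q$ has weight $t(q)$.
Then $\B$ expresses $\cl\A$, under $\Inf$ and under each limit value function.
\end{thm}
\begin{proof}
The weights along a run of $\B$ never increase and take finitely many values, so the five readings agree.
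Moreover, $\B(w)\ge v$ iff some run on $w$ stays among the states with $t(q)\ge v$.
By K\"onig's lemma, this holds iff every $u\prec w$ has such a run, that is, iff $t(R(u))\ge v$ for every $u\prec w$.
By~\eqref{eq:up}, this says $\cl\A(w)\ge v$.
\end{proof}

\begin{cor}\label{cor:safe}
Every $\Inf$- or $\DSum$-automaton is safe, and so is its own closure.
\end{cor}
\begin{proof}
In a normalized $\Inf$-automaton, a transition into $q$ has weight at least $t(q)$, so $\B\le\A$.
For $\DSum$, changing a run after $|u|$ steps changes its value by at most $\lambda^{|u|}W/(1-\lambda)$.
This bounds $\up\A(u)-\A(w)$ for $u\prec w$, and tends to $0$.
\end{proof}

Three further value functions reduce to boolean automata.

\begin{thm}\label{thm:basic}
Deciding safety of $\Sup$-, $\LimInf$-, and $\LimSup$-automata is \PSpace-complete.
\end{thm}
\begin{proof}
Hardness is Lemma~\ref{lem:hard}.
The automaton $\A$ is safe iff $\{w\mid\B(w)\ge v\}\subseteq\{w\mid\A(w)\ge v\}$ for each of the at most $n$ values $v=t(q)$.
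Both sets are recognized by B\"uchi automata of linear size.
These check that a run sees weights $\ge v$ infinitely often (for $\LimSup$), or only such weights from some point on (for $\LimInf$).
\end{proof}

\subsection{Deciding Safety of Limit-Average Automata}\label{sec:avg}

Let $\A$ be a $\LimInfAvg$- or $\LimSupAvg$-automaton, and put $K=nW$.
Given a nonempty set $S$ of states, the \emph{gain} of a finite path with weights $x_0\ldots x_{k-1}$ is $\sum_{i<k}(x_i-t(S))$.
A path that falls far behind cannot catch up.

\begin{lem}\label{lem:gain}
Every finite path from $S$ has gain at most $K$.
If its gain is nonnegative, then all its prefixes have gain at least $-K$.
\end{lem}
\begin{proof}
No cycle reachable from $S$ has positive gain, since repeating it would give a value above $t(S)$.
Take any finite path reachable from $S$, and delete its cycles one by one.
This does not lower the gain, and it leaves fewer than $n$ transitions, each of gain at most $W$.
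So the path has gain at most $K$.
For the second claim, apply this bound to the part of the path that follows the prefix.
\end{proof}

The next lemma is the core of the proof.

\begin{lem}\label{lem:loop}
The automaton $\A$ is unsafe iff there are $u\in\Sigma^*$, $y\in\Sigma^+$, and a set $S$ such that $R(u)=R(uy)=S$ and every path from $S$ on $y$ has negative gain.
\end{lem}
\begin{proof}
If $R(u)=S$ for infinitely many prefixes $u$ of a word $w$, then $\cl\A(w)=t(S)$ by~\eqref{eq:up}.

Suppose that $u$, $y$, and $S$ exist, and let $w=uy^\omega$.
Then $\cl\A(w)=t(S)$.
There are finitely many paths from $S$ on $y$, so all have gain at most $-\eta$ for some $\eta>0$.
After reading $u$, every run on $w$ is a concatenation of such paths.
Hence $\A(w)\le t(S)-\eta/|y|$, and $\A$ is unsafe.

Suppose that they do not exist, and let $w$ be any word.
Some set $S$ equals $R(u)$ for infinitely many $u\prec w$.
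Fix one such $u$ and write $w=uw'$.
Then $w'$ has arbitrarily long prefixes $y$ with $R(uy)=S$, and each of them labels a path from $S$ of nonnegative gain.
By Lemma~\ref{lem:gain} and K\"onig's lemma, $w'$ labels an infinite path from $S$ all of whose prefixes have gain at least $-K$.
Its value is therefore at least $t(S)$.
It starts in $R(u)$, so it is the tail of a run on $w$.
Hence $\A(w)\ge t(S)=\cl\A(w)$, and $\A$ is safe.
\end{proof}

A witness can be checked one letter at a time.

\begin{thm}\label{thm:avg}
Deciding safety of $\LimInfAvg$- and $\LimSupAvg$-automata is \PSpace-complete.
\end{thm}
\begin{proof}
Hardness is Lemma~\ref{lem:hard}.
By Savitch's theorem, it suffices to find $u$ and $y$ as in Lemma~\ref{lem:loop} in nondeterministic polynomial space.
Guess $u$ letter by letter, keeping only $S=R(u)$.
Then guess $y$ letter by letter, keeping $S$, $R(uy)$, and a vector $d$.
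Here $d(q)$ is the largest gain of a path from $S$ to $q$ on $y$ whose prefixes all have gain at least $-K$, and $-\infty$ if there is no such path.
Initially $d$ is $0$ on $S$ and $-\infty$ elsewhere.
On a letter $\sigma$, the new vector is
\[
d'(q')=\max\bigl\{d(q)+x-t(S)\bigm|\trans{q}{\sigma:x}{q'}\bigr\},
\]
with entries below $-K$ replaced by $-\infty$.
Accept when $y$ is nonempty, $R(uy)=S$, and all entries are negative.
By Lemma~\ref{lem:gain}, no path of nonnegative gain is ever discarded, so the test is correct.
The finite entries lie in $[-K,K]$ and are integer multiples of $1/m$, where $m$ is the least common denominator of $t(S)$ and the weights.
So they have polynomially many bits.
\end{proof}

\begin{rem}
The gain must be counted from a recurring set, and not from the initial state.
Consider the automaton over $\{a,b\}$ with transitions
\[
\trans{\iota}{a:-1}{\iota},\quad
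\trans{\iota}{b:0}{s},\quad
\trans{\iota}{a:0}{p},\quad
\trans{p}{a:0}{p},\quad
\trans{p}{b:-1}{s'},
\]
where $s$ and $s'$ are sinks of weights $0$ and $-1$.
It is constantly $0$: read $a^\omega$ through $p$, and any other word through $s$.
Yet every run on $a^kb^k$ has total weight at most $-k$.
So the distance automaton obtained by negating the weights is unlimited, contrary to an equivalence claimed in the proof of~\cite[Thm.~7.8]{BHMS25}.
The statement of that theorem is correct (Corollary~\ref{cor:const}), and the proof in~\cite{CHMS24} does not use this equivalence.
\end{rem}

\section{Liveness of Quantitative Automata}\label{sec:live}

\subsection{Deciding Liveness and Constancy}

Call a transition $\trans{q}{\sigma:x}{q'}$ \emph{optimal} if $t(q)=t(q')$ in a limit automaton, and if $t(q)=x+\lambda t(q')$ in a $\DSum$-automaton.

\begin{thm}\label{thm:live}
For all seven value functions, deciding liveness is \PSpace-complete.
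\end{thm}
\begin{proof}
Hardness is Lemma~\ref{lem:hard}.
The empty run $\pi$ has $t(\pi)=\top$.
Appending a transition to a finite run $\pi$ preserves $t(\pi)$ if the transition is optimal, and lowers it otherwise.
So $\up\A(u)=\top$ iff some run on $u$ uses only optimal transitions.
By Lemma~\ref{lem:attained}, $\A$ is live iff the NFA formed by the optimal transitions, with all states accepting, is universal.
\end{proof}

\begin{cor}\label{cor:const}
For all seven value functions, deciding whether an automaton is constant is \PSpace-complete.
\end{cor}
\begin{proof}
Hardness is Lemma~\ref{lem:hard}.
For the upper bound, check safety and liveness.
\end{proof}

To test for a prescribed constant, also compare it with $\top=t(\iota)$.
This completes items (1)--(3) of Theorem~\ref{thm:main}.

\subsection{Safety-Liveness Decompositions}

For item (4), we choose a set $D$ in Lemma~\ref{lem:raise} that an automaton can recognize.

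\begin{thm}\label{thm:dec}
Given a $\Val$-automaton $\A$, one can construct a live $\Val$-automaton $\C$ with $\A=\min(\cl\A,\C)$, with the time bounds and the determinism stated in Theorem~\ref{thm:main}(4).
\end{thm}
\begin{proof}
For $\Inf$ and $\DSum$ we have $\cl\A=\A$, so one state whose loops carry the largest weight of $\A$ will do.

\smallskip\noindent\emph{Deterministic $\Sup$, $\LimInf$, and $\LimSup$.}
Obtain $\C$ by changing the weight of $\trans{q}{\sigma:x}{q'}$ to $\top$ whenever $x\ge t(q')$.
Along the run on $w$, the value of $t$ is eventually $v=\cl\A(w)$.
From then on, the weights are changed by the nondecreasing map that sends $x\ge v$ to $\top$ and fixes $x<v$.
This map commutes with $\liminf$ and $\limsup$ of sequences with finitely many values.
So $\C$ expresses $\A_D$, where $D$ is the set of all exact words.
For a normalized $\Sup$-automaton, the weights along a run never decrease, $t$ never increases, and $x\le t(q')\le\top$.
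So the new weights never decrease either, and $\C$ can be read as a $\Sup$-automaton.

\smallskip
In the remaining cases, let $\mu$ be the smallest weight of $\A$.
We give a dense set $D$ of exact words and a $\Val$-automaton $\E$ with value $\top$ on $D$ and $\mu$ elsewhere.
The automaton $\C$ that initially chooses between $\A$ and $\E$ then expresses $\A_D$.

\smallskip\noindent\emph{Limit value functions.}
Let $z_q$ be the word of the lasso from $q$ in Proposition~\ref{prop:top}, and let
\[
D=\{uz_q\mid u\in\Sigma^*,\ q\in R(u),\ t(q)=t(R(u))\}.
\]
This set is dense, and $uz_q$ is exact because it attains $\up\A(u)$.
The automaton $\E$ tracks $R(u)$, using weight $\mu$.
At any moment it may choose such a $q$ and start checking, with weight $\top$, that the remaining input is $z_q$.
A mismatch leads to a sink of weight $\mu$.
There are at most $2^n$ sets $R(u)$, and at most $n$ if $\A$ is deterministic.

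\smallskip\noindent\emph{Nondeterministic $\Sup$.}
Say that a finite word $z$ \emph{settles} a state $r$ if some path from $r$ on $z$ has a weight of at least $t(\delta(\{r\},z))$.
Every extension of $z$ then also settles $r$.
Any $z$ can be extended by at most $n$ letters so as to settle $r$: choose $q\in\delta(\{r\},z)$ with maximal $t(q)$, and follow a shortest path from $q$ that contains the weight $t(q)$.
Treating the states in turn gives a word $z$ of length at most $n^2$ that settles them all.

Let $D=\Sigma^*z\Sigma^\omega$, which is dense.
Since $R(uz)$ is the union of the sets $\delta(\{r\},z)$ over $r\in R(u)$, some run on $uz$ has a weight of at least $t(R(uz))=\up\A(uz)$.
So every word in $D$ is exact.
The automaton $\E$ guesses an occurrence of $z$, and uses weight $\top$ on completing it and weight $\mu$ otherwise.
\end{proof}

For the limit value functions no polynomial bound is possible, even if the safe part may be chosen freely.

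\begin{thm}\label{thm:lower}
For every limit value function $\Val$ and every $k\ge1$, there is a nondeterministic $\Val$-automaton $\A_k$ with $O(k^2)$ states, $k+2$ letters, and weights $0$ and $1$ such that the following holds.
If $\A_k=\min(\varPhi,\C)$ for a safe property $\varPhi$ and a live limit automaton $\C$, then $\C$ has at least $2^k/(2k)$ states.
\end{thm}
\begin{proof}
Let $\Sigma=\{0,1,a_1,\ldots,a_k\}$ and
\[
L=\{xyua_i^\omega\mid x,y\in\{0,1\}^k,\ u\in\Sigma^*,\ 1\le i\le k,\ x_i\ne y_i\}.
\]
The automaton $\A_k$ guesses $i$, checks the first $2k$ letters, and guesses where $a_i^\omega$ begins.
Only its final $a_i$-loops have weight $1$, and failed checks lead to a sink.
So its value is $1$ on $L$ and $0$ elsewhere.

Let $x\ne y$ in $\{0,1\}^k$ and $z\in\Sigma^\omega$.
Since $\varPhi$ is safe and $\varPhi\ge\A_k$, we have $\varPhi(xyz)\ge\cl\A_k(xyz)=1$.
Therefore
\begin{equation}\label{eq:fool}
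\C(xyz)\ge1\quad\text{implies}\quad xyz\in L.
\end{equation}
The top value of $\C$ is at least $1$, because $\C\ge\A_k$.
By liveness, for each $x\in\{0,1\}^k$ there is a run of $\C$ of value at least $1$ on some word $xxz_x$.
Let $q_x$ be its state after $k$ letters.
Let $i(x)$ be the index $i$ for which $z_x$ ends in $a_i^\omega$, or $1$ if there is none.

We claim that $x\mapsto(q_x,i(x),x_{i(x)})$ is injective, which gives the bound.
Suppose that $x\ne y$ have the same image, and put $i=i(x)=i(y)$.
Follow the run chosen for $x$ during $k$ steps, and then the run chosen for $y$.
This is a run on $xyz_y$, and its value is at least $1$ because prefixes do not matter.
By~\eqref{eq:fool}, $xyz_y\in L$, so $z_y$ ends in $a_j^\omega$ for some $j$ with $x_j\ne y_j$.
But then $j=i$, whereas $x_i=y_i$.
\end{proof}

The proof of~\cite[Thm.~9.5]{BHMS25} treats a word as exact as soon as one of its runs settles in a cycle that attains the value $t(q)$ of its own states.
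This is valid for deterministic automata.
With nondeterminism, another run on the same word may keep a larger value of $t$ without attaining it.

\section{Conclusions}

An unsafe limit-average automaton always has a witness in the form of a loop on a reachable set of states, and along such a loop only a bounded range of gains matters.
This gives a direct \PSpace{} safety check, and with it the constant-function check.
Safety, liveness, and constancy are therefore \PSpace-complete for all seven value functions, apart from the two classes that are always safe.
For decompositions of nondeterministic $n$-state limit automata, the worst-case number of states of the live part lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$, and we leave its exact growth open.

\end{document}
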